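# Feedback Synthesis for Controllable Conservative Systems using Weak Actuators and Lie Brackets of Any Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies smooth control affine systems whose drift preserves volume on a compact connected state space or energy sublevel set, and whose Lie brackets, of any order and with the drift included, span the tangent space. Such systems are known to be controllable with arbitrarily small inputs, but the classical proof gives neither a travel time nor a control law. We supply both. First, inputs bounded by $\epsilon\le1$ join any two states of a compact interior set in time at most $C/\epsilon$. The exponent does not depend on the order of the brackets, and it is optimal whenever the drift has a nonconstant smooth conserved quantity. Second, a smooth time-invariant feedback with the same input bound reaches any prescribed open target from almost every state, in mean time $O(1/\epsilon)$ over compact interior sets. It is given in closed form by finitely many derivatives of the dynamics and of a navigation function. A variant converges from almost every state to a nondegenerate energy minimum, if the other critical points of the energy are strict saddles. Lastly, we remove compactness for the ideal-fluid vehicle model of Mamakoukas, MacIver and Murphey: three arbitrarily weak inputs reach a neighborhood of the target from almost every state, in any known uniform current.

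## I. Introduction

Spacecraft and underwater vehicles often have fewer actuators than degrees of freedom, and those actuators can be weak compared with the momentum of the vehicle or the surrounding current. A controller for such a system cannot cancel the drift and has to make use of it. Available tools include damping control [4], oscillating inputs [5], [6], and sequential action control [3]. Mamakoukas, MacIver and Murphey [1], [2] extended the last of these to second-order needle variations. Their goal was an analytical feedback law whose success follows from nonlinear controllability alone.

That goal is open for the systems that motivate it. The analysis in [1] treats first-order Lie brackets and leaves higher orders to future work. Its main example, a dynamic fish with saturated inputs, needs higher-order brackets that contain the drift, and the evidence for convergence there is a Monte Carlo study. The drift of the fish is conservative: it preserves volume and an energy. For recurrent drifts, Lobry [7] and Bonnard [8] proved that the bracket rank condition gives controllability with arbitrarily small inputs (see also [9], [10]). Their argument waits for the drift to return near its starting point, so it does not say how long a transfer takes or what feedback to apply.

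### A. Advantages of Volume Expansion over Descent

Needle variation methods ask each control decision to lower an objective. We show that this requirement cannot be maintained in general beyond first-order brackets. We ask instead that the closed loop expand a finite measure everywhere outside the target, as in the density criterion of Rantzer [11]. A set of states that avoids the target forever must then have measure zero.

This condition suits underactuated systems for two reasons. A conservative drift does not change volume, so it cannot oppose the expansion, however strong it is. Also, the expansion produced by motion along a Lie bracket can be reproduced exactly by the original vector fields, through a formula that is linear in the inputs. A bracket containing $k$ control fields therefore contributes at order $\epsilon$, although over a fixed time it moves an individual state only at order $\epsilon^k$.

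### B. Paper Contribution and Structure

The main results assume a volume-preserving drift on a compact connected region and the bracket rank condition (Assumptions 1 and 2).

- Theorem 1 bounds the travel time between all pairs of states in a compact interior set by $C/\epsilon$.
- Theorem 2 gives a closed-form smooth feedback that attains this order in the mean and reaches an open target from almost every state.
- Theorem 3 replaces the Jurdjevic–Quinn rank condition by the full Lie algebra, with almost everywhere convergence to a nondegenerate energy minimum. The other critical points must be strict saddles.

Theorem 4 treats the fish of [1] on its unbounded state space, in a known uniform current.

Section II determines the limits of descent and proves the travel time bound. Section III derives the feedback and compares it with earlier work. Section IV applies it to the differential drive and the fish.

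## II. Travel Times based on Nonlinear Controllability

Consider the system

$$\dot x=g(x)+\sum_{i=1}^M h_i(x)u_i \tag{1}$$

with smooth vector fields on an $N$-dimensional Riemannian manifold. Divergences refer to the Riemannian volume $\mu$. Any smooth positive volume arises in this way. We write $h_0=g$, let $X\psi$ be the derivative of a function $\psi$ along a field $X$, and set $[X,Y]=XY-YX$. The *length* of an iterated bracket is its number of letters $h_0,\dots,h_M$, so first-order brackets have length two.

### A. Limits of Objective Descent

For $g=0$, zero default control and terminal cost $V$, the mode insertion Hessian of [1] equals $\sum u_iu_j\,h_ih_jV$. It depends only on the symmetric part of $h_ih_jV$. For the unicycle $(\dot x,\dot y,\dot\theta)=(u_1\cos\theta,u_1\sin\theta,u_2)$ with $V=\frac12(x^2+y^2+\theta^2)$, the first variation vanishes at $(0,y,0)$ and the Hessian is $u_1^2+yu_1u_2+u_2^2$. This is positive definite for $0<|y|<2$, so the single-action statement [1, Proposition 5] fails there, and we do not use it.

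Once the input may vary in time, first-order brackets are exactly what descent requires. The skew-symmetric gain in the next proof follows [14], [15].

**Proposition 1.** *Let $g=0$, and let $h_1,\dots,h_M$ be independent at $x_0$. The following are equivalent.*

1. *The vectors $h_i$ and $[h_i,h_j]$ span the tangent space at $x_0$.*
2. *Every smooth $V$ with $dV(x_0)\ne0$ is strictly decreasing along some trajectory that starts at $x_0$ and has bounded input.*

*Proof.* Assume 1 and put $\phi_i=h_iV$. If $\phi(x_0)\ne0$, a constant input works. Otherwise the skew matrix $Q_{ij}=[h_i,h_j]V(x_0)$ is nonzero. The feedback $u=-\phi+kQ\phi$ gives $\dot V=-|\phi|^2$. It has an equilibrium at $x_0$, where the divergence is

$$-\sum_i h_ih_iV(x_0)+\frac k2\sum_{i,j}Q_{ij}^2 .$$

For large $k$ this is positive, so the linearization has an unstable eigenvalue. The unstable manifold contains a nonconstant trajectory that tends exponentially to $x_0$ as $t\to-\infty$. Zeros of $\phi$ are equilibria, so $\phi\neq0$ along it. Reparametrizing by the finite quantity $\int_{-\infty}^t|u|$ proves 2.

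Suppose 1 fails. In coordinates with $x_0=0$, let $q\ne0$ be orthogonal to all $h_i(0)$ and $[h_i,h_j](0)$. With $\ell_i=\nabla(q\cdot h_i)(0)$, the matrix $\ell_i\cdot h_j(0)$ is symmetric. By independence, there is a symmetric $B$ with $Bh_i(0)=\ell_i$. The function $z=q\cdot x-\frac12x^TBx$ then satisfies $h_iz=O(|x|^2)$.

Set $V=z+|x|^2$. Along a trajectory with bounded input, let $s$ maximize $|x|$ on $[0,t]$. For small $t$,

$$V(x(s))\ge(1-Ct)|x(s)|^2 .$$

The trajectory therefore either rests at $0$ or exceeds $V(0)$ on $[0,t]$, so 2 fails. ∎

Beyond first order, descent can fail on an open set. Consider

$$\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=x_1(x_1u_1+x_2u_2), \tag{2}$$

which is controllable because $[h_2,[h_1,h_2]]=\partial_{x_3}$. With $V=\frac12|x|^2$ and $S=\frac12(x_1^2+x_2^2)$, we have $\dot V=(1+x_1x_3)\dot S$. A trajectory that starts in the unit ball and never increases $V$ thus never increases $S$. It follows that

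$$|x_3(t)-x_3(0)|\le\int\sqrt{2S}\,|\dot S|\,dt\le\tfrac13(2S(0))^{3/2}.$$

If $|x_3(0)|$ exceeds this bound, no such trajectory approaches the origin. A general method must allow the objective to rise.

### B. Dependence of Reachable Volume on Lie Bracket Structure

**Assumption 1.** The drift satisfies $\operatorname{div}g=0$ and $gE=0$ for a smooth function $E$. The set $\{E\le1\}$ is compact, $dE\ne0$ where $E=1$, and $\Omega=\{E<1\}$ is nonempty and connected.

The choice $E=0$ covers a compact connected manifold without boundary, which we call the *closed case*.

**Assumption 2.** The iterated brackets of $g,h_1,\dots,h_M$, including these fields themselves, span the tangent space at every point of $\overline\Omega$.

By compactness, finitely many brackets suffice. We denote their largest length by $r$.

**Definition 1.** An *action of amplitude $\epsilon$* follows one of the fields $g\pm\epsilon h_i$, $1\le i\le M$, for some time. The travel time $T_\epsilon(x,y)\in[0,\infty]$ is the infimum of the durations of finite sequences of such actions that lead from $x$ to $y$ within $\Omega$.

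We use two published facts about a finite family of smooth fields $X_i$ whose brackets span everywhere.

- **Accessibility** [16]. For every $t>0$, the set reached from a point by concatenating forward flows of total duration at most $t$ has nonempty interior.
- **Sobolev–Poincaré inequality** [17]. In a coordinate chart, every point has arbitrarily small open neighborhoods $B$ (Carnot–Carathéodory balls), each with constants $p>1$ and $C$, such that
$$\|\psi-\psi_B\|_{L^p(B)}\le C\sum_i\|X_i\psi\|_{L^1(B)} \tag{3}$$
for all $\psi$ smooth near $\overline B$. Here $\psi_B$ is the mean of $\psi$ on $B$.

For a bounded Borel function $\psi$, the distribution $X\psi$ acts on test functions by $\chi\mapsto-\int\psi\operatorname{div}(\chi X)\,d\mu$. When it is a measure, $|X\psi|$ denotes its total variation.

**Proposition 2.** *Under Assumptions 1 and 2, each compact $K\subset\Omega$ has constants $p>1$ and $C$ such that*

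$$\min\{\mu(K\cap\{\psi=0\}),\,\mu(K\cap\{\psi=1\})\}^{1/p}\le C\sum_{i=0}^M|h_i\psi|(\Omega)$$

*for every bounded Borel $\psi$ whose derivatives $h_0\psi,\dots,h_M\psi$ are measures.*

*Proof.* Write $\Sigma$ for the sum on the right. Mollify $\psi$ in a chart. By Friedrichs' lemma, the commutator of $h_i$ with the mollifier, applied to $\psi$, tends to zero in $L^1_{\rm loc}$. Passing to the limit in (3) gives $\|\psi-\psi_B\|_{L^p(B)}\le C\Sigma$.

Since $\Omega$ is connected, $K$ is covered by finitely many such sets $B$ with connected union. Take the smallest of their exponents. If two sets overlap, integration over the overlap shows that their means differ by at most $C\Sigma$. Hence $\|\psi-c\|_{L^p(K)}\le C\Sigma$ for a single number $c$. One of $|c|$ and $|1-c|$ is at least $\frac12$, which proves the claim. ∎

The next estimate adapts the volume growth argument used for fully actuated swimmers in [12], [13]. The additional observation is that conservation also bounds the derivative of the travel time *along the drift*. This lets us apply Proposition 2 to a family containing $g$, although the system cannot reverse $g$.

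**Proposition 3.** *Let Assumptions 1 and 2 hold and let $K\subset\Omega$ be compact. For $x\in\Omega$ and $0<\epsilon\le1$, put*

$$T=T_\epsilon(x,\cdot),\qquad v(t)=\mu\{T\le t\},\qquad w(t)=\mu(K\cap\{T\le t\}).$$

*There are $c>0$ and $p>1$, independent of $x$ and $\epsilon$, such that for $0<a<b$,*

$$\frac{v(b)-v(a)}{b-a}\ge c\,\epsilon\,\min\{w(a),\,\mu(K)-w(b)\}^{1/p}. \tag{4}$$

*Proof.* Reachable sets are countable unions of compact sets, so $T$ is Borel. Choose a smooth nondecreasing $\eta$ that equals $0$ on $[0,a]$ and $1$ on $[b,\infty]$, with $\eta'\le2/(b-a)$. Set

$$\psi=\eta(T),\qquad I=\int_\Omega\eta'(T)\,d\mu\le2\,\frac{v(b)-v(a)}{b-a}.$$

For $Y=g\pm\epsilon h_i$, appending an action gives $T(e^{sY}y)\le T(y)+s$ for small $s>0$, locally uniformly in $y$. Therefore

$$\frac{\psi\circ e^{sY}-\psi}{s}\le\frac{\eta(T+s)-\eta(T)}{s}.$$

As $s\to0$, the left side tends to $Y\psi$ in distributions, and the right side tends boundedly to $\eta'(T)$. Thus

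$$\nu_i^\pm=\eta'(T)-g\psi\mp\epsilon\,h_i\psi$$

are nonnegative distributions, hence nonnegative measures.

Let $\zeta_j$ be smooth functions of $E$ with compact support in $\Omega$ and $0\le\zeta_j\uparrow1$. Assumption 1 gives $\operatorname{div}(\zeta_jg)=0$, so $g\psi$ vanishes on each $\zeta_j$. Testing $\nu_i^++\nu_i^-$ on $\zeta_j$ and passing to the limit yields

$$(\nu_i^++\nu_i^-)(\Omega)=2I .$$

Now $2\epsilon h_i\psi=\nu_i^--\nu_i^+$ and $g\psi=\eta'(T)-\frac12(\nu_i^++\nu_i^-)$. Consequently

$$|h_i\psi|(\Omega)\le I/\epsilon\quad(i\ge1),\qquad |g\psi|(\Omega)\le2I\le2I/\epsilon .$$

Since $\psi=0$ on $\{T\le a\}$ and $\psi=1$ on $\{T>b\}$, Proposition 2 gives (4). ∎

### C. Existence of Fast Transfers with Weak Actuators

**Theorem 1.** *Under Assumptions 1 and 2, each compact $K\subset\Omega$ has a constant $C_K$ such that*

$$T_\epsilon(x,y)\le C_K/\epsilon\qquad\text{for all }x,y\in K,\quad 0<\epsilon\le1 .$$

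*Conversely, suppose $F$ is $C^1$ on $\overline\Omega$, $gF=0$ and $F(x)\ne F(y)$. Then every trajectory in $\Omega$ from $x$ to $y$ with $|u_i|\le\epsilon$ lasts at least $c/\epsilon$, with $c>0$ independent of $\epsilon$.*

*Proof.* Choose $e_0<e_1<1$ with $E\le e_0$ on $K$. Apply Proposition 3 to $K_1=\{E\le e_1\}$, and write $m=\mu(K_1)>0$.

Along any action, $|\dot E|\le L\epsilon$ for a constant $L>0$. Set $t_1=s_1/\epsilon$, where $s_1=(e_1-e_0)/L$. Trajectories from $x$ stay in $K_1$ until time $t_1$, so $v=w$ on $(0,t_1)$. The fields $g\pm\epsilon h_i$ generate the same Lie algebra as $g,h_1,\dots,h_M$, so accessibility gives $v(t)>0$ for $t>0$.

*Step 1: the reachable set acquires a fixed volume.* Suppose $w(t_1)<m/2$. Then (4) gives $v'\ge c\epsilon v^{1/p}$ almost everywhere on $(0,t_1)$. The nondecreasing function $v^{1-1/p}$ therefore has derivative at least $(1-1/p)c\epsilon$ almost everywhere, and its increment is at least the integral of its derivative. Whether or not $w(t_1)<m/2$, we conclude that

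$$w(t_1)\ge\delta:=\min\Big\{\frac m2,\ \big((1-1/p)\,c\,s_1\big)^{p/(p-1)}\Big\}.$$

The number $\delta$ does not depend on $x$ or $\epsilon$.

*Step 2: it covers most of $K_1$.* Put

$$t_2=t_1+\frac{2\mu(\Omega)}{c\,\epsilon\,\delta^{1/p}}.$$

If $m-w(t_2)\ge\delta$, then (4) gives $v(t_2)-v(t_1)\ge2\mu(\Omega)$, which is impossible. Hence the points $z\in K_1$ with $T_\epsilon(x,z)>t_2$ have measure less than $\delta$.

*Step 3: it meets the backward reachable set.* The time-reversed system has drift $-g$ and satisfies the same estimates with the same constants. By Step 1, the points $z\in K_1$ with $T_\epsilon(z,y)\le t_1$ have measure at least $\delta$. By Step 2, one of them has $T_\epsilon(x,z)\le t_2$. Thus $T_\epsilon(x,y)\le t_1+t_2=C_K/\epsilon$.

The lower bound follows from $|\dot F|\le\epsilon\max_{\overline\Omega}\sum_i|h_iF|$. ∎

Rescaling time gives an equivalent statement. With unit actuators and drift $kg$, the travel time on $K$ is bounded uniformly in $k\ge1$.

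## III. Control Synthesis

Theorem 1 shows that fast transfers exist. We now obtain the same order of time from a formula evaluated at the current state.

### A. Analytical Solution for Brackets of Any Order

For a field $X$ and a function $a$, define $D_Xa=\operatorname{div}(aX)$. To each formal bracket $B$ in the letters $h_0,\dots,h_M$, associate an operator $\mathcal U_B$ with values in $\mathbb R^{M+1}$ by

$$\mathcal U_{h_i}a=a\,\mathbf e_i,\qquad \mathcal U_{[A,B]}a=\mathcal U_A(D_Ba)-\mathcal U_B(D_Aa), \tag{5}$$

where $\mathbf e_0,\dots,\mathbf e_M$ are the coordinate vectors.

Let $G$ be any smooth vector field. It need not be a feasible velocity. Expand it as $G=\sum_Ba_BB$ in a finite spanning family of brackets. Smooth coefficients are given by $a=\mathsf B^T(\mathsf B\mathsf B^T)^{-1}G$, where the columns of $\mathsf B$ are the brackets. Set

$$(U_0,\dots,U_M)=\sum_B\mathcal U_Ba_B . \tag{6}$$

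Given a smooth positive reference density $\rho_0$, the feedback is

$$\boxed{\,u_i(x)=\frac{\epsilon\,U_i(x)}{\rho_0(x)+\epsilon\,U_0(x)},\qquad i=1,\dots,M.\,} \tag{7}$$

**Proposition 4.** *Where $\rho=\rho_0+\epsilon U_0$ is positive, the closed-loop field $f=g+\sum_{i\ge1} u_ih_i$ satisfies*

$$\operatorname{div}(\rho f)=\operatorname{div}(\rho_0g)+\epsilon\operatorname{div}G . \tag{8}$$

*Moreover, component $i$ of $\mathcal U_B$ is a signed sum of products of the operators $D_{h_j}$. Each product uses all letters of $B$ except one occurrence of $h_i$.*

*Proof.* The operator $D_X$ is minus the formal adjoint of $X$. Hence $D_{[X,Y]}=D_XD_Y-D_YD_X$. Induction on (5) gives the last assertion, together with

$$\sum_{i=0}^MD_{h_i}(\mathcal U_Ba)_i=D_Ba .$$

Summing over $B$ shows that $\sum_{i=0}^MU_ih_i$ has the same divergence as $G$. Finally, $\rho f=\rho_0g+\epsilon\sum_{i=0}^MU_ih_i$. ∎

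The term $U_0$ asks for a change in the speed of the drift, which no actuator can supply. Formula (7) absorbs that request into the density. Solving an underdetermined linear equation by differentiation alone is an instance of Gromov's algebraic solvability [18], which Coron brought to control theory [19].

The next statement is a quantitative form of the argument in [11].

**Proposition 5.** *Let $f$ be a smooth complete field with flow $\varphi_t$. Let $\mathcal T$ be an open set, possibly empty, and let $\tau(x)=\inf\{t\ge0:\varphi_tx\in\mathcal T\}$. Suppose that $\rho>0$ is smooth and that $s=\operatorname{div}(\rho f)$ is positive outside $\mathcal T$. Then, for every Borel set $K$,*

$$\int_{\mathcal T^c}s(x)\int_0^{\tau(x)}\mathbf 1_K(\varphi_tx)\,dt\,d\mu(x)\le\int_K\rho\,d\mu . \tag{9}$$

*Proof.* If $J_t$ is the Jacobian of $\varphi_t$, Liouville's formula reads

$$\frac d{dt}\big[\rho(\varphi_ty)J_t(y)\big]=s(\varphi_ty)J_t(y). \tag{10}$$

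Let $\tau^-$ be the entrance time into $\mathcal T$ for the backward flow. Substituting $y=\varphi_tx$ and using Tonelli's theorem bounds the left side of (9) by

$$\int_K\int_0^{\tau^-(y)}s(\varphi_{-t}y)J_{-t}(y)\,dt\,d\mu(y).$$

By (10), the inner integral up to any finite $t\le\tau^-(y)$ equals $\rho(y)-\rho(\varphi_{-t}y)J_{-t}(y)$. This is at most $\rho(y)$. ∎

It remains to choose $G$. We call a critical point a *strict saddle* if the Hessian there has a negative eigenvalue.

**Assumption 3.** The target $\mathcal T\subset\Omega$ is open and nonempty. The objective $V$ is smooth near $\overline\Omega$ and satisfies $V<1$ in $\Omega$. On $\partial\Omega$, it satisfies $V=1$ and $dV\ne0$. Its critical points in $\Omega\setminus\mathcal T$ are strict saddles.

Any navigation function with its minimum in $\mathcal T$ qualifies, and one exists for every choice of $\mathcal T$ [20]. No relation between $V$ and the vector fields is required. Define

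$$P=\exp(-\kappa\nabla^2V),\qquad G=-\alpha(1-V)^\beta P\nabla V,\qquad\rho_0=1 . \tag{11}$$

**Theorem 2.** *Under Assumptions 1–3, there are constants $\kappa,\beta,\alpha$ for which the feedback (7), (11) has the following properties for every $0<\epsilon\le1$.*

1. *It is smooth, satisfies $|u_i|\le\epsilon$, and leaves $\Omega$ invariant.*
2. *Almost every trajectory in $\Omega$ reaches $\mathcal T$. For each compact $K\subset\Omega$, the entrance time satisfies $\int_K\tau\,d\mu\le C_K/\epsilon$.*
3. *In the closed case, $\mu\{\tau>t\}\le3\mu(\Omega)e^{-\gamma\epsilon t}$ for all $t\ge0$.*

*The constants $C_K$ and $\gamma>0$ do not depend on $\epsilon$.*

*Proof.* The divergence of $G$ is

$$\sigma=\alpha(1-V)^{\beta-1}\Big[\beta\langle\nabla V,P\nabla V\rangle-(1-V)\operatorname{div}(P\nabla V)\Big]. \tag{12}$$

The critical points outside $\mathcal T$ form a compact subset of $\Omega$, on which the least Hessian eigenvalue is at most some $-\eta<0$. At these points, in terms of the Hessian eigenvalues $\lambda_j$,

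$$\operatorname{div}(P\nabla V)=\sum_j\lambda_je^{-\kappa\lambda_j}\le-\eta e^{\kappa\eta}+N\max_j|\lambda_j| .$$

Fix $\kappa\ge0$ so that this is negative. The square bracket in (12) is then positive near these critical points for every $\beta\ge0$. On the rest of $\overline\Omega\setminus\mathcal T$, the term $\langle\nabla V,P\nabla V\rangle$ has a positive lower bound. A sufficiently large integer $\beta\ge r$ therefore makes $\sigma>0$ on $\Omega\setminus\mathcal T$.

Choose $\alpha>0$ so that $|U_i|\le\frac12$ on $\overline\Omega$ for $0\le i\le M$. Then $\frac12\le\rho\le\frac32$ and $|u_i|\le\epsilon$. The operators in (6) have order at most $r-1$, and $\beta\ge r$, so $u=0$ on $\partial\Omega$. Since $g$ is tangent to $\partial\Omega$, the closed loop is complete on $\Omega$. This proves 1.

By (8), $\operatorname{div}(\rho f)=\epsilon\sigma$. Taking $\Omega$ as the Borel set in (9) gives

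$$\int_{\Omega\setminus\mathcal T}\sigma\,\tau\,d\mu\le\frac{3\mu(\Omega)}{2\epsilon}.$$

This proves 2, because $\sigma$ has a positive lower bound on $K\setminus\mathcal T$.

In the closed case, take $\gamma>0$ with $\sigma\ge2\gamma$ outside $\mathcal T$. There $\epsilon\sigma/\rho\ge\frac43\gamma\epsilon$. By (10), $\rho(\varphi_tx)J_t(x)\ge e^{\gamma\epsilon t}\rho(x)$ on $\{\tau>t\}$. Integration over this set gives

$$\tfrac12e^{\gamma\epsilon t}\mu\{\tau>t\}\le\int_\Omega\rho\,d\mu\le\tfrac32\mu(\Omega),$$

which is 3. ∎

The lower bound in Theorem 1 shows that the order $1/\epsilon$ is optimal whenever a smooth conserved quantity takes a value outside the closure of its range on $\mathcal T$.

When the target is the minimum of the energy, the same formula gives convergence to a point.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Suppose that $E\ge0$ vanishes only at $x_d$, that its Hessian there is positive definite, and that its other critical points in $\Omega$ are strict saddles. For suitable $\kappa,\beta,\alpha$, use (7) with*

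$$P=\exp(-\kappa\nabla^2E),\qquad G=-\alpha\Big(\frac{1-E}E\Big)^\beta P\nabla E,\qquad\rho_0=E^{-\beta-r}.$$

*For every $0<\epsilon\le1$, this feedback extends smoothly to $x_d$, satisfies $|u_i|\le\epsilon$, and leaves $\Omega$ invariant. Almost every trajectory in $\Omega$ converges to $x_d$.*

*Proof.* On $\Omega\setminus\{x_d\}$,

$$\operatorname{div}G=\alpha\Big(\frac{1-E}E\Big)^\beta\Big[\beta\,\frac{\langle\nabla E,P\nabla E\rangle}{E(1-E)}-\operatorname{div}(P\nabla E)\Big].$$

Nondegeneracy isolates $x_d$ from the other critical points and gives the quotient in the square bracket a positive lower bound near $x_d$. Choosing $\kappa$ and an integer $\beta\ge r$ as in Theorem 2 makes $\operatorname{div}G>0$ throughout $\Omega\setminus\{x_d\}$.

Each derivative raises the power of $1/E$ by at most one. Hence $U_i/\rho_0=E^{\beta+r}U_i$ extends smoothly to $\overline\Omega$, and it vanishes at $x_d$ and on $\partial\Omega$. Choose $\alpha$ so that $|U_i|\le\rho_0/2$ for all $i$. Smoothness, the input bound and invariance follow as before.

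Conservation of $E$ forces $g(x_d)=0$, so the closed loop is complete on $\Omega\setminus\{x_d\}$. Since $\operatorname{div}(\rho_0g)=0$, identity (8) lets us apply Proposition 5 there with $\mathcal T$ empty. The density $\rho$ is integrable on each set $\{1/j\le E<1\}$. Almost every trajectory therefore spends a finite total time in each of these sets. As $\dot E$ is bounded, $E\to0$ along such a trajectory. ∎

Theorem 3 applies to system (2) with $E=|x|^2$. It therefore succeeds from almost every state of an open set on which every method that never increases $|x|^2$ fails.

### B. Algorithmic Description of the Synthesis Method

The feedback of Theorem 2 can be applied as a sequence of constant actions.

> **Algorithm 1.** Fix a spanning family of brackets and the constants in (11). At each sampling instant:
> 1. Expand $G$ in the brackets near the current state.
> 2. Evaluate the derivatives in (5) and (6).
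> 3. Compute the input from (7).
> 4. Hold this input for a duration $\lambda$.

The algorithm needs no forward simulation, costate or line search. In the closed case its guarantee survives sampling, and for some systems it needs no knowledge of the drift.

**Proposition 6.** *Consider the closed case of Theorem 2.*

1. *There is $\lambda_0>0$, independent of $\epsilon$, such that for $0<\lambda\le\lambda_0$, Algorithm 1 satisfies the bound in Theorem 2(3) at all sampling instants.*
2. *Suppose the brackets of $h_1,\dots,h_M$ alone span, and use only these in (6). Then the feedback (7) does not depend on $g$. Applied continuously, it satisfies the bound in Theorem 2(3) for every smooth time-varying divergence-free drift, with the same $\gamma$.*

*Proof.* Let $\Psi$ be the map from one sampled state to the next. For small $\lambda$, uniformly in $\epsilon\in[0,1]$, it is $C^1$-close to the identity and hence a diffeomorphism. The function

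$$\Lambda(x,\epsilon,\lambda)=\log\frac{\rho(\Psi x)\operatorname{Jac}\Psi(x)}{\rho(x)}$$

is smooth. At $\lambda=0$ it vanishes and has $\partial_\lambda\Lambda=\epsilon\sigma/\rho$. It also vanishes identically at $\epsilon=0$, because $g$ preserves volume. Thus $|\partial_\lambda^2\Lambda|\le C\epsilon$. Outside $\mathcal T$ and for small $\lambda$,

$$\Lambda\ge\epsilon\lambda\big(\tfrac43\gamma-C\lambda\big)\ge\gamma\epsilon\lambda .$$

Iterating this inequality and integrating as in Theorem 2 proves 1.

In case 2, $U_0=0$ and $\rho=1$. For every drift in question, $\operatorname{div}f=\epsilon\sigma$. The Jacobian of the flow is therefore at least $e^{\gamma\epsilon t}$ on $\{\tau>t\}$, and its integral is at most $\mu(\Omega)$. ∎

### C. Comparison to Alternative Approaches

The controllability theorems [7]–[10] are qualitative. To our knowledge, travel times of order $1/\epsilon$ in the presence of drift were previously known only under additional structure. The main cases are full actuation [12], [13] and drifts that can be averaged explicitly, such as periodic ones [21]. Theorem 1 needs neither. The drift may be integrable, chaotic or mixed, and it may be essential to the rank condition.

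Damping control [4] is also explicit, smooth and small, but it relies on the brackets $\operatorname{ad}_g^kh_i$, which contain a single control field. Coron [19], [22] exploits brackets of all orders through generic perturbations, which do not give a formula. The explicit laws of [5], [6] depend on time and concern driftless systems. Rifford [23] obtains almost globally stabilizing time-invariant feedback for driftless systems from control Lyapunov functions. The density steering laws of [24], [25] invert a sub-Laplacian on the whole state space. In contrast, (7) is local and time-invariant, and it uses brackets that contain the drift.

The guarantees have limits. The feedback may fail on a null set, and we do not claim Lyapunov stability. Smooth asymptotic stabilization is in general impossible for these systems [26]. Dissipative drifts are not covered, and the constants can be large when $r$ is large or the target is small.

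## IV. Examples

We treat two of the systems simulated in [1]. The results below are analytical.

### A. 2D Differential Drive

On a periodic workspace, with forward speed and turning rate as inputs, set

$$h_1=\cos\theta\,\partial_x+\sin\theta\,\partial_y,\qquad h_2=\partial_\theta,\qquad h_3=[h_1,h_2].$$

These fields are orthonormal and divergence-free. With $a_j=\langle G,h_j\rangle$, the feedback is

$$u_1=\epsilon(a_1+h_2a_3),\qquad u_2=\epsilon(a_2-h_1a_3).$$

By Proposition 6(2), this one law reaches the target from almost every state in any smooth incompressible current. The current may be unknown, time-varying and arbitrarily fast, although the exceptional null set depends on it.

If the forward speed is fixed at one, then $h_1$ becomes the drift and steering is the only input. In still water, Theorem 2 gives the steering law

$$u=\frac{\epsilon(a_2-h_1a_3)}{1+\epsilon(a_1+h_2a_3)} .$$

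### B. Underactuated Dynamic 3D Fish

Let $b\in\mathbb R^3$ be the position, $R\in SO(3)$ the attitude, and $v,\omega$ the body velocities. Let $\mathsf M$ and $\mathsf J$ be the positive diagonal mass and inertia matrices. In terms of the momentum $\pi=R\mathsf Mv$, the model of [1] in a uniform current $c$ is

$$\dot b=A\pi+c,\qquad\dot R=R\hat\omega,\qquad\dot\pi=RF,\qquad\mathsf J\dot\omega=\mathsf J\omega\times\omega+\Gamma, \tag{13}$$

where $A=R\mathsf M^{-1}R^T$ and $\hat\omega$ is the cross-product matrix. We use only the surge force $F_1$ and the roll and pitch torques $\Gamma_1,\Gamma_2$. The one-sided heave input of [1] is set to zero. For $\delta>0$, the target is

$$\mathcal T=\{V<\delta\},\qquad V=\tfrac12(|b|^2+|\pi|^2+|\omega|^2).$$

As in the experiments of [1], it leaves the orientation free.

**Theorem 4.** *Suppose $\mathsf J_1\ne\mathsf J_2$, as in [1]. For every known constant current $c$, every $\delta>0$ and every positive input bound, a smooth feedback of the form (7) respects that bound and steers almost every state in $\mathbb R^3\times SO(3)\times\mathbb R^6$ to $\mathcal T$ in finite time.*

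*Proof.* *Brackets.* Give $SO(3)$ the metric for which the fields $R\hat e_j\cdot\partial_R$ are orthonormal. Put $Y_j=Re_j\cdot\partial_\pi$ and $Z_j=\partial_{\omega_j}$. Up to constants, the input fields are $Y_1,Z_1,Z_2$. They and the drift $g$ are divergence-free. Direct calculation gives

$$\begin{aligned}
&[Z_1,[Z_2,g]]=\tfrac{\mathsf J_1-\mathsf J_2}{\mathsf J_3}Z_3,\\
&L_j:=[Z_j,g]=R\hat e_j\cdot\partial_R+(\text{linear in }\omega)\cdot\partial_\omega,\\
&[L_3,Y_1]=Y_2,\qquad[L_2,Y_1]=-Y_3,\\
&W_j:=[Y_j,g]=R\mathsf M^{-1}e_j\cdot\partial_b-R(\omega\times e_j)\cdot\partial_\pi .
\end{aligned}$$

Thus $Y_j,Z_j,L_j,W_j$ form a global frame of constant multiples of brackets of length at most six. Define the *degree* of a bracket as its number of drift letters minus its number of input letters. Then $Y_j,Z_j$ have degree $-1$, and $L_j,W_j$ have degree $0$.

*Reference density.* Write $\langle b\rangle=(1+|b|^2)^{1/2}$ and $n=b/\langle b\rangle$. Let $\bar a=\frac13\operatorname{tr}\mathsf M^{-1}$ and $\pi_0=-c/\bar a$. Define

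$$H=1+\tfrac12|\pi-\pi_0|^2+\tfrac12\omega^T\mathsf J\omega+\epsilon\langle b\rangle,\qquad\rho_0=H^{-7}.$$

This density is integrable for each $\epsilon>0$, and

$$\operatorname{div}(\rho_0g)=-7\epsilon H^{-8}\,n^T(A\pi+c).$$

For symmetric $S$, one has $\sum_j[\hat e_j,[\hat e_j,S]]=-6S+2(\operatorname{tr}S)I$. The Laplacian of $A$ on $SO(3)$ is therefore $-6(A-\bar aI)$. Since $A\pi+c=A(\pi-\pi_0)+(A-\bar aI)\pi_0$, it follows that

$$\operatorname{div}(\rho_0g)=\epsilon\operatorname{div}G_1,\qquad G_1=\rho_0\,(An)\cdot\partial_\pi+\tfrac76H^{-8}\,\nabla_R(n^TA\pi_0).$$

Use (6) and (7) with

$$G=-e^{-\beta V}\nabla V-G_1,\qquad\beta=5/\delta .$$

Wherever $\rho>0$, identity (8) gives

$$\operatorname{div}(\rho f)=\epsilon\,e^{-\beta V}(2\beta V-9),$$

which is positive outside $\mathcal T$.

*Input bound.* Write $\xi=(\pi,\omega)$. Let $\mathcal S^k$ consist of the smooth functions whose derivatives of every order are bounded by $C\rho_0\langle\xi\rangle^{k-j}$, where $j$ counts the derivatives taken in $\xi$. Derivatives in $R$ are taken along the orthonormal frame. The constant may depend on the derivative but not on $\epsilon\in(0,1]$.

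Since $H$ is bounded below by a constant multiple of $\langle\xi\rangle^2$, we have $\rho_0\in\mathcal S^0$ and $H^{-8}\in\mathcal S^{-2}$. The Gaussian terms belong to every $\mathcal S^k$. So the $(b,R)$ components of $G$ lie in $\mathcal S^{-1}$, and its $\xi$ components lie in $\mathcal S^0$. By the form of the frame, the coefficient of $G$ on a bracket of degree $d$ lies in $\mathcal S^{-1-d}$.

The operator $D_g$ maps $\mathcal S^k$ into $\mathcal S^{k+1}$, while each input operator maps it into $\mathcal S^{k-1}$. Removing an input letter from a bracket of degree $d$ leaves degree $d+1$, and removing a drift letter leaves $d-1$. Proposition 4 therefore gives $U_i\in\mathcal S^0$ for $i\ge1$ and $U_0\in\mathcal S^{-2}$.

In particular, $|U_i|\le C\rho_0$ for all $i$, with $C\ge1$ independent of $\epsilon$. For $\epsilon\le1/(2C)$,

$$\tfrac12\rho_0\le\rho\le\tfrac32\rho_0,\qquad|u_i|\le2C\epsilon .$$

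Any positive input bound is met by taking $\epsilon$ small.

*Arrival.* With bounded inputs, $|\pi|$ and $|\mathsf J\omega|$ grow at most linearly in time, so the closed loop is complete. Proposition 5, applied to the whole state space, gives

$$\int_{\mathcal T^c}\tau\operatorname{div}(\rho f)\,d\mu\le\int\rho\,d\mu<\infty .$$

Hence $\tau$ is finite almost everywhere. ∎

If the position is taken modulo a lattice, then (13) also satisfies Assumptions 1 and 2, with $E$ any positive multiple of $|\pi|^2+\omega^T\mathsf J\omega$. Theorem 1 then shows that transfers between states of different energy take time of exact order $1/\epsilon$.

## V. Conclusion

For volume-preserving drifts on compact connected regions, the bracket rank condition gives more than controllability. It gives transfers in time $O(1/\epsilon)$ with actuators of size $\epsilon$, whatever the order of the brackets. It also gives a smooth analytical feedback that attains this order in the mean and reaches an open target from almost every state. Guaranteed descent of an arbitrary objective, by contrast, is limited to first-order brackets, even for driftless systems with independent inputs. Replacing descent by volume expansion removes that limit and yields a proof of almost sure arrival for the dynamic fish of [1], under a new feedback law. Extending the construction to dissipative vehicles remains open.

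## References

[1] G. Mamakoukas, M. A. MacIver, and T. D. Murphey, "Feedback synthesis for controllable underactuated systems using sequential second order actions," *Robotics: Science and Systems*, 2017. arXiv:1709.01947.

[2] G. Mamakoukas, M. A. MacIver, and T. D. Murphey, "Feedback synthesis for underactuated systems using sequential second-order needle variations," *Int. J. Robotics Research*, 2018. arXiv:1804.09559.

[3] A. R. Ansari and T. D. Murphey, "Sequential action control: Closed-form optimal control for nonlinear and nonsmooth systems," *IEEE Trans. Robotics*, vol. 32, 2016.

[4] V. Jurdjevic and J. P. Quinn, "Controllability and stability," *J. Differential Equations*, vol. 28, 1978.

[5] P. Morin, J.-B. Pomet, and C. Samson, "Design of homogeneous time-varying stabilizing control laws for driftless controllable systems via oscillatory approximation of Lie brackets in closed loop," *SIAM J. Control Optim.*, vol. 38, 1999.

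[6] A. Zuyev, "Exponential stabilization of nonholonomic systems by means of oscillating controls," *SIAM J. Control Optim.*, vol. 54, 2016.

[7] C. Lobry, "Controllability of nonlinear systems on compact manifolds," *SIAM J. Control*, vol. 12, 1974.

[8] B. Bonnard, "Contrôlabilité des systèmes non linéaires," *C. R. Acad. Sci. Paris*, vol. 292, 1981.

[9] M. Hairer, "A probabilistic argument for the controllability of conservative systems," arXiv:math-ph/0506064, 2005.

[10] S. Kryzhevich and E. Stepanov, "Minimal points and non-holonomic controllability on compact manifolds," arXiv:2509.24084, 2025.

[11] A. Rantzer, "A dual to Lyapunov's stability theorem," *Systems & Control Letters*, vol. 42, 2001.

[12] P. Cardaliaguet, J. Nolen, and P. E. Souganidis, "Homogenization and enhancement for the G-equation," *Arch. Ration. Mech. Anal.*, vol. 199, 2011.

[13] D. Burago, S. Ivanov, and A. Novikov, "Feeble fish in time-dependent waters and homogenization of the G-equation," *Comm. Pure Appl. Math.*, vol. 73, 2020.

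[14] A. M. Bloch, S. V. Drakunov, and M. K. Kinyon, "Stabilization of nonholonomic systems using isospectral flows," *SIAM J. Control Optim.*, vol. 38, 2000.

[15] T. Urakubo, K. Tsuchiya, and Y. Tada, "Extended Lyapunov control of first order systems and its applications," *SICE Annual Conference*, 2002.

[16] A. J. Krener, "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems," *SIAM J. Control*, vol. 12, 1974.

[17] B. Franchi, G. Lu, and R. L. Wheeden, "Representation formulas and weighted Poincaré inequalities for Hörmander vector fields," *Ann. Inst. Fourier*, vol. 45, 1995.

[18] M. Gromov, *Partial Differential Relations*. Springer, 1986, §2.3.8.

[19] J.-M. Coron, "Global asymptotic stabilization for controllable systems without drift," *Math. Control Signals Systems*, vol. 5, 1992.

[20] D. E. Koditschek and E. Rimon, "Robot navigation functions on manifolds with boundary," *Adv. Appl. Math.*, vol. 11, 1990.

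[21] A. Bombrun and J.-B. Pomet, "The averaged control system of fast-oscillating control systems," *SIAM J. Control Optim.*, vol. 51, 2013.

[22] J.-M. Coron, "Linearized control systems and applications to smooth stabilization," *SIAM J. Control Optim.*, vol. 32, 1994.

[23] L. Rifford, "The stabilization problem: AGAS and SRS feedbacks," in *Optimal Control, Stabilization and Nonsmooth Analysis*. Springer, 2004.

[24] B. Khesin and P. Lee, "A nonholonomic Moser theorem and optimal transport," *J. Symplectic Geom.*, vol. 7, 2009.

[25] K. Elamvazhuthi, D. Gadginmath, and F. Pasqualetti, "Score matching diffusion based feedback control and planning of nonlinear systems," arXiv:2504.09836, 2025.

[26] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*. Birkhäuser, 1983.
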